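# Combinatorial Distribution Shift without Spectral Assumptions: An Exact Criterion for Every Pattern of Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor of several factors is often trained on some combinations of factor distributions and deployed on a combination that no source contains. Simchowitz, Gupta and Zhang (2023) showed that this is possible for bilinear predictors with three sources and a polynomially decaying spectrum, and left more general patterns of sources open. We solve the problem for every pattern and every number $k$ of factors, under their covariance condition and with no assumption on rank, spectral gaps or decay. The main tool is the pairing of a bridge with an adjoint weight, which Liao, Ren and Yang (2026) use to transport causal effects.

We attach an electrical network to each pattern. The target is identified if and only if two terminals of this network are connected, and the worst ratio of target error to training error is their effective resistance $R$, up to a factor $2^k$. For two factors we find the ratio exactly. For fixed $k$, a constrained least-squares estimator attains the minimax rate $R\log|\mathcal M|/n$ over a finite class $\mathcal M$. When $k$ is part of the input, deciding identifiability is PSPACE-complete. Finally, the spectrum does matter if the learner cannot sample the target marginals. In the three-source problem, rank $r$ then costs a factor $\sqrt r$, which is sharp up to logarithms.

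## 1 Introduction

Many outcomes depend on a combination of factors, such as a patient and a drug, or an object and a goal. A dataset usually contains only a few combinations. A new drug may have been tested on a standard population, and standard drugs on a new population, while the question of interest concerns the new drug in the new population. The target distribution can then be singular with respect to the training distribution, so reweighting is of no use.

Simchowitz, Gupta and Zhang (2023) call this *combinatorial distribution shift*. In their model the regression function is an inner product $\langle f_1(x_1),f_2(x_2)\rangle$ in a Hilbert space. Each factor has an old and a new distribution, and the new feature covariance is bounded by a multiple of the old one. Training covers three of the four combinations. The old–old combination, which we call the *anchor*, links the other two. They prove that the fourth combination can be learned when the singular values of the anchor decay polynomially. We ask which patterns of sources permit extrapolation, at what cost, and whether the spectrum matters.

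**Key Challenges.** There are three obstacles.

First, the usual formula for the missing block inverts the anchor, whose singular values may accumulate at zero. Truncating the spectrum introduces a dependence on rank, gaps or decay.

Second, a general pattern need not contain an anchor. Information may have to travel along a chain of sources, and successive inversions multiply the errors.

Third, with three or more factors the sources form a hypergraph. The linear criterion that works for additive functions is then wrong (Example 3.3).

**Our Contributions.** We start from an idea of Liao, Ren and Yang (2026). They assemble a target causal effect from complementary sources by solving an integral equation for a bridge function. They bound the target error by the residual of that equation times the norm of an adjoint weight. The weight appears only in the analysis, and no operator is inverted.

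We observe that the covariance condition supplies a bounded bridge for every factor. To compare two models, we take the bridges of some factors from the first model and those of the remaining factors from the second. Doing this in all possible ways produces a potential on an electrical network.

- *Identification for every pattern.* The target is identified exactly when two terminals of the network are connected. Their effective resistance determines the worst amplification of error up to $2^k$ (Theorem 3.4). For $k=2$ we obtain the exact constant (Theorem 3.5). With $k$ part of the input, deciding identifiability is PSPACE-complete (Theorem 3.7).
- *Optimal learning without spectral assumptions.* Least squares under an empirical covariance constraint has target risk proportional to its in-distribution rate, and a lower bound matches this (Theorems 5.1 and 5.2). For two factors, a convex program turns any accurate predictor into one that extrapolates (Theorem 5.3).
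- *The role of the spectrum.* Suppose that unlabelled data come only from the anchor, as in the two-stage method of Simchowitz et al. Up to logarithms, the rate is then $\sqrt r/n$ at rank $r$, and $n^{-1+1/(3+4\gamma)}$ under decay $i^{-(1+\gamma)}$ with $\gamma\ge1/2$ (Theorems 5.4 and 5.5). For $\gamma<1/2$ our bounds for this variant do not match.

### 1.1 Related Works

**Combinatorial extrapolation.** Netanyahu et al. (2023) treat three sources at exact low rank, with a bound that deteriorates with the smallest singular value of the anchor. Simchowitz et al. (2023), the closest work, replace low rank by polynomial decay. Their bound for least squares depends on the conditioning of the learned features. Their two-stage method removes this dependence, but still loses polynomial factors in the truncation rank. Dong and Ma (2023) and Mahajan et al. (2025) study additive structure, and the latter extrapolate to the affine hull of the observed combinations.

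**Matrix completion with missing blocks.** Cai, Cai and Zhang (2016), Agarwal et al. (2023) and Yan and Wainwright (2024) recover missing blocks under a spectral gap or a signal-strength condition. Bishop and Yu (2014) and Lei and Ross (2023) join overlapping blocks under rank conditions. Effective resistance is known to govern rank-one and additive matrix estimation (Király and Theran, 2013; Chen, Xi and Yu, 2024), and the lower bound in Theorem 3.5 is an instance of this. To our knowledge, the matching upper bound at arbitrary rank and the network for $k\ge3$ are new.

**Bridge functions.** Bounds that pair a bridge with a dual weight also appear in Kallus, Mao and Uehara (2021), and in the unit and time weights of Arkhangelsky et al. (2021). Liu and Moitra (2025) control errors along a sequence by keeping interpolation coefficients bounded. Comparing two models through a chain of hybrids is the idea behind the zigzag theorem of Isbell (1966). Lemma 3.1 is the factorization lemma of Douglas (1966), and the estimator in §4.3 is a pseudoskeleton approximation (Goreinov, Tyrtyshnikov and Zamarashkin, 1997).

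### 1.2 Preliminaries

**Effective resistance** (Lyons and Peres, 2016, Chapter 2). Consider a finite graph with edge resistances $\rho_{uv}>0$ and terminals $a,b$. The effective resistance $R$ is given by
$$
\frac1R=\min\Big\{\sum_{\text{edges }uv}\frac{(\phi(u)-\phi(v))^2}{\rho_{uv}}:\ \phi(a)=1,\ \phi(b)=0\Big\}.
$$
A minimizer can be taken with values in $[0,1]$, and $R=\infty$ exactly when the terminals are disconnected. Suppose $R<\infty$ and $\Phi$ maps the vertices to a Hilbert space. Applying the definition to each coordinate of $\Phi$ gives
$$
\|\Phi(a)-\Phi(b)\|^2\le R\sum_{\text{edges }uv}\frac{\|\Phi(u)-\Phi(v)\|^2}{\rho_{uv}}.\tag{1.1}
$$

**Notations.** We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $\preceq$ for the positive semidefinite order, and $[k]=\{1,\dots,k\}$. Hilbert spaces are real and separable. The letter $C$ denotes an absolute constant that may change between occurrences.

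### 1.3 Roadmap

Section 2 states the problem and §3 solves the identification question. Section 4 describes the algorithms, and §5 gives their guarantees and the lower bounds. All proofs are in the appendices.

## 2 Combinatorial Distribution Shift

### 2.1 Problem Setting

There are $k\ge2$ factors, with values in measurable spaces $\mathcal X_1,\dots,\mathcal X_k$. A *model* is a function with a representation
$$
h(x_1,\dots,x_k)=T\big(f_1(x_1),\dots,f_k(x_k)\big).
$$
Here $f_l$ is a measurable map into the unit ball of a Hilbert space, and $T$ is a multilinear form with $|T(\xi_1,\dots,\xi_k)|\le\prod_l\|\xi_l\|$. The feature spaces may be infinite-dimensional and may differ between models.

Factor $l$ has finitely many *groups* $i=0,1,\dots$, with distributions $\mu_{l,i}$ on $\mathcal X_l$. A *cell* $w=(w_1,\dots,w_k)$ chooses one group for each factor and has distribution $\mu_w=\bigotimes_l\mu_{l,w_l}$. We write $h_w$ for $h$ viewed in $L^2(\mu_w)$. We also write $\operatorname{supp}w=\{l:w_l\ne0\}$ and $|w|=|\operatorname{supp}w|$.

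The *target* is the cell $\mathbf 0$. The *sources* are a set $\mathcal E$ of cells, with positive weights $p_e$ summing to one. The training distribution is
$$
P=\sum_{e\in\mathcal E}p_e\,\mu_e .
$$
The learner sees $n$ independent pairs $(X,Z)$ with $X\sim P$, $|Z|\le1$ and $\mathbb E[Z\mid X]=h^\star(X)$. The *target risk* of an estimate $\widehat h$ is $\|\widehat h-h^\star\|_{\mu_{\mathbf 0}}^2$.

### 2.2 Coverage

Up to scaling, every function on a finite product space is a model. Extrapolation therefore needs a relation between the groups. Let $\Sigma_{l,i}=\int f_l\otimes f_l\,d\mu_{l,i}$. Fix constants $\kappa_{l,i}\in[1,\infty]$ with $\kappa_{l,0}=1$, and put $\kappa_w=\prod_l\kappa_{l,w_l}$.

**Definition 2.1.** A model is *$\eta$-covered* if
$$
\Sigma_{l,0}\preceq\kappa_{l,i}\,(\Sigma_{l,i}+\eta I)\qquad\text{whenever }\kappa_{l,i}<\infty .
$$
It is *covered* if this holds with $\eta=0$.

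**Assumption 2.2.** The regression function $h^\star$ is a covered model.

With two factors and two groups, this is the change-of-covariance condition of Simchowitz et al. It allows the groups to have disjoint supports, and it puts no lower bound on any eigenvalue. Setting $\kappa_{l,i}=\infty$ assumes nothing about group $i$.

We call $(\mathcal E,p,\kappa)$ a *design*. It *identifies the target* if, for all spaces and group distributions, covered models that agree $P$-almost everywhere also agree $\mu_{\mathbf 0}$-almost everywhere. Its *transfer constant* $\Lambda$ is the least number such that
$$
\|h-h'\|_{\mu_{\mathbf 0}}^2\le\Lambda\,\|h-h'\|_P^2
$$
for all spaces, group distributions and covered models $h,h'$. If there is no such number, $\Lambda=\infty$.

## 3 Identification of the Target

### 3.1 Bridge Operators

Coverage lets us move one factor from a source group to the target group by a bounded operator.

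**Lemma 3.1 (Bridges).** Let $h$ be $\eta$-covered, let $i\ne0$, and suppose $\kappa_{l,i}<\infty$. There is an operator $A_{l,i}:L^2(\mu_{l,i})\to L^2(\mu_{l,0})$ of norm at most $\sqrt{\kappa_{l,i}}$ with the following property. If $w_l=i$ and $w'$ is obtained from $w$ by setting its $l$-th entry to $0$, then
$$
\|A_{l,i}h_w-h_{w'}\|_{\mu_{w'}}\le\sqrt{\kappa_{l,i}\,\eta},
$$
where $A_{l,i}$ acts on the $l$-th variable.

*Proof.* In §A.1.

The bridges depend on the model and need not be unique. To see how they are used, take $k=2$ and the sources $(0,1),(1,1),(1,0)$. Let $h,h'$ be covered. Let $A$ be the bridge of $h$ in the first variable and $B$ the bridge of $h'$ in the second. Then
$$
(h-h')_{00}=B\,(h-h')_{01}-AB\,(h-h')_{11}+A\,(h-h')_{10}.
$$
If $h'$ is an estimate of $h$, then $B$ is the fitted bridge and $A$ plays the role of the adjoint weight of Liao et al. Only bounded operators occur in this identity.

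### 3.2 The Splitting Network

A *splitting* of a cell $e$ is an ordered pair of cells $(u,v)$ with disjoint supports and $u+v=e$. There are $2^{|e|}$ splittings.

**Definition 3.2.** The *splitting network* has a left vertex $u^{\mathrm L}$ and a right vertex $u^{\mathrm R}$ for every cell $u$ with $\kappa_u<\infty$. For every source $e$ with $\kappa_e<\infty$ and every splitting $(u,v)$ of $e$, it has an edge $u^{\mathrm L}v^{\mathrm R}$ of resistance $\kappa_e/p_e$. We write $R$ for the effective resistance between $\mathbf 0^{\mathrm L}$ and $\mathbf 0^{\mathrm R}$.

**Example 3.3 (Old and new groups).** Let every factor have a new group $0$ and an old group $1$, with finite coverage constants. Describe a source by its set $S$ of new factors. Encode $u^{\mathrm L}$ by $\operatorname{supp}u$, and $v^{\mathrm R}$ by $[k]\setminus\operatorname{supp}v$. Crossing an edge from left to right adds a source set disjoint from the current set. Crossing back removes a source set contained in it.

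Thus $R<\infty$ exactly when $[k]$ can be reached from $\varnothing$ by alternately adding and removing source sets, beginning and ending with an addition.

- The sources $\varnothing,\{1\},\dots,\{k\}$ succeed: add $\{1\}$, remove $\varnothing$, add $\{2\}$, and so on.
- For $k=3$, the sources $\varnothing,\{1,2\},\{1,3\},\{2,3\}$ fail, because all have even size. They would determine an additive function.

### 3.3 Identification in General Designs

**Theorem 3.4 (Criterion and transfer constant).** A design identifies the target if and only if $\mathbf 0^{\mathrm L}$ and $\mathbf 0^{\mathrm R}$ are connected in the splitting network. Moreover,
$$
R\le\Lambda\le2^kR .
$$
If $R<\infty$, any two $\eta$-covered models satisfy
$$
\|h-h'\|_{\mu_{\mathbf 0}}\le\sqrt{2^kR}\,\big(\|h-h'\|_P+k\sqrt\eta\big).\tag{3.1}
$$

*Proof.* In §A.2.

So a design that identifies the target always does so with a Lipschitz bound, whatever the rank or spectrum. Resistances add along a chain of sources, and parallel chains reduce the error.

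For $k=2$, define the *source graph*. Its vertices are the groups of the first factor (rows) and of the second factor (columns). Each source $e=(i,j)$ with $\kappa_e<\infty$ is an edge of resistance $\kappa_e/p_e$. Let $R_2$ be the effective resistance between row $0$ and column $0$.

**Theorem 3.5 (Two factors).** For $k=2$, we have $\Lambda=R_2$.

*Proof.* In §A.3.

For example, the path $(0,1),(1,1),(1,2),(2,2),(2,0)$ identifies the target although it contains no anchor for it. For the original three-source problem we obtain the following bound.

**Corollary 3.6.** Let $k=2$, with groups $\{0,1\}$ and $\kappa_{1,1}=\kappa_{2,1}=\kappa$. Let $Q,Q'$ be distributions with $\mu_e\le KQ$ for all $e\ne\mathbf 0$ and $Q'\le K'\sum_w\mu_w$. Any two covered models satisfy
$$
\|h-h'\|_{Q'}^2\le3KK'(\kappa+1)^2\,\|h-h'\|_Q^2 .
$$

*Proof.* Equal source weights give $R_2=3(\kappa^2+2\kappa)$ and $P\le KQ$. Apply Theorem 3.5 and add the errors on the three source cells. ∎

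The splitting network has at most $2^k|\mathcal E|$ edges, so the criterion is easy to check when $k$ is small. For unbounded $k$ it is hard.

**Theorem 3.7 (Complexity).** Deciding whether a design identifies the target is PSPACE-complete, even with two groups per factor.

*Proof.* In §A.4.

## 4 Algorithms

### 4.1 Covariance-Constrained Least Squares

Theorem 3.4 suggests requiring the fitted model to satisfy the same coverage condition as the truth. Let $\mathcal M$ be a finite class of models and let $N$ be the total number of groups. Suppose we have $m$ independent unlabelled draws from each $\mu_{l,i}$. These are draws of single factors, so no target combination is observed.

**Algorithm 1.**

1. Set $\eta=20\log(4mN|\mathcal M|)/m$. For each model in $\mathcal M$, compute the empirical versions $\widehat\Sigma_{l,i}$ of $\Sigma_{l,i}$.
2. Keep the models with $\widehat\Sigma_{l,0}\preceq3\kappa_{l,i}(\widehat\Sigma_{l,i}+\eta I)$ whenever $\kappa_{l,i}<\infty$.
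3. Return a kept model $\widehat h$ with the least squared error on the labelled data. Return $0$ if none is kept.

### 4.2 Convex Bridge Estimation

Let $k=2$ and suppose the group distributions are known. Let $g\in L^2(P)$ be any predictor, not necessarily a model. Discard the sources with $\kappa_e=\infty$.

**Algorithm 2.** Minimize
$$
\mathcal L=\sum_{(i,j)\in\mathcal E}\frac{p_{ij}}{\kappa_{2,j}}\,\big\|\Psi_i-B_j\,g_{(i,j)}\big\|_{\mu_{(i,0)}}^2
$$
over functions $\Psi_i\in L^2(\mu_{(i,0)})$ and operators $B_j:L^2(\mu_{2,j})\to L^2(\mu_{2,0})$, subject to $B_0=I$ and $\|B_j\|^2\le\kappa_{2,j}$. Return $\Psi_0$.

This problem is convex. On finite spaces it is a semidefinite program for completing a matrix with missing blocks.

### 4.3 Estimation from the Anchor Alone

Now suppose that the target groups can be neither sampled nor recognized in the training data.

**Assumption 4.1 (Anchor-only setting).** There are two factors with groups $\{0,1\}$, and $h^\star$ is covered with $\kappa_{1,1}=\kappa_{2,1}=\kappa$. The labelled covariates have a distribution $Q$ with $\mu_e\le KQ$ for $e\ne\mathbf 0$. The learner can sample $\mu_{1,1}$ and $\mu_{2,1}$, but is not given $\mu_{1,0}$ or $\mu_{2,0}$.

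**Algorithm 3.** The inputs are a predictor $g$ and a threshold $\lambda>0$.

1. Draw $x_1,\dots,x_m\sim\mu_{1,1}$ and $y_1,\dots,y_m\sim\mu_{2,1}$, independently of each other and of $g$.
2. Form $G=m^{-1}(g(x_s,y_t))_{s,t}$. Obtain $G_\lambda$ by setting to zero all singular values at most $\lambda$, and let $G_\lambda^+$ be its pseudoinverse.
3. Return $\widehat h(x,y)=m^{-1}\sum_{s,t}g(x,y_t)\,(G_\lambda^+)_{ts}\,g(x_s,y)$, clipped to $[-1,1]$.

## 5 Theoretical Results

### 5.1 Analysis for General Designs

Suppose that $\mathcal M$ contains a covered model, and let
$$
\varepsilon_{\mathcal M}=\min\{\|h-h^\star\|_P^2:\ h\in\mathcal M\text{ is covered}\}.
$$
Orthogonal projection of the features preserves coverage. Hence low-rank truncations of $h^\star$ are eligible in this minimum when they belong to $\mathcal M$.

**Theorem 5.1 (Upper bound).** Suppose Assumption 2.2 holds and $R<\infty$. Then Algorithm 1 satisfies
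$$
\mathbb E\|\widehat h-h^\star\|_{\mu_{\mathbf 0}}^2\le C^kR\left(\varepsilon_{\mathcal M}+\frac{\log(2|\mathcal M|)}{n}+\frac{\log(4mN|\mathcal M|)}{m}\right).
$$

*Proof.* In §B.2.

**Theorem 5.2 (Lower bound).** Fix a design with $R<\infty$ and an integer $d\ge1$. For all sufficiently large $n$, there are group distributions and a class $\mathcal M$ of $2^d$ covered models such that, with $\pm1$ labels, every estimator satisfies
$$
\max_{h^\star\in\mathcal M}\mathbb E\|\widehat h-h^\star\|_{\mu_{\mathbf 0}}^2\ge\frac{Rd}{24\,n}.
$$
This holds even if the estimator knows all the group distributions.

*Proof.* In §B.3.

For fixed $k$ and enough unlabelled data, the minimax rate is therefore $R\log|\mathcal M|/n$ for every identifying design.

**Theorem 5.3 (Reduction to in-distribution regression).** Let $k=2$, and suppose Assumption 2.2 holds and $R_2<\infty$. Every feasible point of Algorithm 2 satisfies
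$$
\|\Psi_0-h^\star\|_{\mu_{\mathbf 0}}\le\sqrt{R_2}\,\big(\sqrt{\mathcal L}+\|g-h^\star\|_P\big).
$$
Some feasible point has $\mathcal L\le\|g-h^\star\|_P^2$. Hence any minimizer has target risk at most $4R_2\|g-h^\star\|_P^2$.

*Proof.* In §B.4.

### 5.2 Analysis for the Anchor-Only Setting

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the integral operator with kernel $h^\star_{(1,1)}$.

**Theorem 5.4 (Upper bound).** Suppose Assumption 4.1 holds, $|g|\le1$ and $\|g-h^\star\|_Q^2\le\varepsilon$. Put $\bar\varepsilon=\varepsilon+\log(8m)/m$. For every integer $r\ge1$, Algorithm 3 with $\lambda^2=\bar\varepsilon/\sqrt r$ satisfies
$$
\mathbb E\|\widehat h-h^\star\|_{\mu_{\mathbf 0}}^2\le C_{\kappa,K}\Big(\sqrt r\,\bar\varepsilon+\sum_{i>r}\sigma_i^2\Big),
$$
where $C_{\kappa,K}$ depends only on $\kappa$ and $K$.

*Proof.* In §C.1.

The same bound holds on the three source cells, because either target group may be replaced by the corresponding anchor group.

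**Theorem 5.5 (Lower bound).** Let $r$ be a perfect square and let $n\ge4r^{5/2}$. There are a distribution $Q$, anchor distributions, and a class of $r+1$ models with $r$-dimensional features, with the following two properties.

1. Every model has $\sigma_1=\dots=\sigma_r=(n\sqrt r)^{-1/2}$.
2. For every estimator, some model in the class and some target groups satisfy Assumption 4.1 with $\kappa=1$ and $K=6$, and give expected target risk at least $\sqrt r/(8n)$ with $\pm1$ labels.

The estimator may know $Q$ and the anchor distributions.

*Proof.* In §C.2.

To compare the two theorems, let $h^\star$ belong to a class of size polynomial in $n$. Take $m=n$ and let $g$ be the least-squares estimate. By (B.1) below, $\varepsilon=O(\log n/n)$ outside an event of probability $1/n$.

At rank $r$ the upper bound is $O(\sqrt r\log n/n)$. This matches Theorem 5.5 up to the logarithm.

If $\sigma_i\le i^{-(1+\gamma)}$ with $\gamma\ge0$, the choice $r\asymp\bar\varepsilon^{\,-2/(3+4\gamma)}$ gives risk
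$$
O\Big(\big(\log n/n\big)^{1-1/(3+4\gamma)}\Big).
$$
For $\gamma\ge1/2$, apply Theorem 5.5 with the largest square $r$ such that $4r^{3/2+2\gamma}\le n$. Its models satisfy the decay condition, so this exponent is optimal. For $0\le\gamma<1/2$ we show only that the optimal exponent lies between $1-1/(3+4\gamma)$ and $4/5$.

These lower bounds concern Assumption 4.1 as stated. Simchowitz et al. impose further conditions on low-rank approximation, which our upper bounds do not need.

## 6 Conclusion

Under covariance coverage of the target, combinatorial extrapolation is governed by an electrical network. Connectivity decides identification, and resistance determines the statistical cost. If the learner can sample the target marginals, the spectrum matters only through the in-distribution error. If it cannot, a dependence on rank is unavoidable. The exact transfer constant for $k\ge3$ remains open, as does the anchor-only exponent for $\gamma<1/2$.

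## A Proofs for Identification

### A.1 Proof of Lemma 3.1

Let $\mathcal H$ be the feature space of factor $l$. For $\xi\in\mathcal H$, let $F_i\xi=\langle\xi,f_l(\cdot)\rangle\in L^2(\mu_{l,i})$. Coverage says that
$$
\|F_0\xi\|^2\le\kappa_{l,i}\big(\|F_i\xi\|^2+\eta\|\xi\|^2\big).
$$
Hence $(F_i\xi,\sqrt\eta\,\xi)\mapsto F_0\xi$ is a well-defined linear map of norm at most $\sqrt{\kappa_{l,i}}$. Extend it to $L^2(\mu_{l,i})\oplus\mathcal H$ by continuity, and by zero on the orthogonal complement of its domain. Let $A_{l,i}$ be its restriction to the first summand. Then
$$
\|F_0\xi-A_{l,i}F_i\xi\|\le\sqrt{\kappa_{l,i}\,\eta}\,\|\xi\|.
$$
Fix all variables except the $l$-th. By the Riesz theorem, $h=\langle\xi,f_l(\cdot)\rangle$ for some $\xi$ with $\|\xi\|\le1$. Square the last inequality and integrate over the other variables. ∎

### A.2 Proof of Theorem 3.4

**Upper bound.** Let $R<\infty$ and let $h,h'$ be $\eta$-covered. Denote their bridges by $A_{l,i}$ and $B_{l,i}$ respectively. For a cell $v$, let $A_v$ apply $A_{l,v_l}$ in each variable $l\in\operatorname{supp}v$, and define $B_v$ likewise. Both have norm at most $\sqrt{\kappa_v}$.

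Define a potential with values in $L^2(\mu_{\mathbf 0})$ by transporting each model with the bridges of the other:
$$
\Phi(u^{\mathrm L})=B_uh_u,\qquad\Phi(v^{\mathrm R})=A_vh'_v .
$$
Then $\Phi(\mathbf 0^{\mathrm L})-\Phi(\mathbf 0^{\mathrm R})=(h-h')_{\mathbf 0}$.

Consider the edge given by a splitting $(u,v)$ of a source $e$. Applying Lemma 3.1 one variable at a time, and using $\kappa_{l,i}\ge1$, we get
$$
\|A_vh_e-h_u\|\le|v|\sqrt{\kappa_v\eta},\qquad\|B_uh'_e-h'_v\|\le|u|\sqrt{\kappa_u\eta}.
$$
The operators $A_v$ and $B_u$ act on disjoint sets of variables, so they commute. Therefore
$$
\Phi(u^{\mathrm L})-\Phi(v^{\mathrm R})=B_uA_v(h-h')_e+B_u(h_u-A_vh_e)+A_v(B_uh'_e-h'_v).
$$
Since $\kappa_u\kappa_v=\kappa_e$, this has norm at most $\sqrt{\kappa_e}\,(\|h-h'\|_{\mu_e}+k\sqrt\eta)$. Each source gives at most $2^k$ edges, so (1.1) yields
$$
\|h-h'\|_{\mu_{\mathbf 0}}^2\le2^kR\sum_{e\in\mathcal E}p_e\big(\|h-h'\|_{\mu_e}+k\sqrt\eta\big)^2 .
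$$
Minkowski's inequality gives (3.1). Taking $\eta=0$ shows that $\Lambda\le2^kR$ and that the target is identified.

**Lower bound.** Let $\phi$ be an energy-minimizing potential with $\phi(\mathbf 0^{\mathrm L})=1$ and $\phi(\mathbf 0^{\mathrm R})=0$. Its energy is $1/R$, which is zero if the terminals are disconnected.

For each factor $l$, let $\mu_{l,0}$ be the point mass at a point $t$. For $i\ne0$, let $\mu_{l,i}$ be uniform on two further points $a_i,a_i'$. Put $s_i=\sqrt{2/\kappa_{l,i}}$, which is zero if $\kappa_{l,i}=\infty$. With orthonormal vectors $\mathbf b_0,\mathbf b_1,\dots$, define
$$
\begin{aligned}
f_l(t)&=\mathbf b_0,& f_l(a_i)&=s_i\mathbf b_i,& f_l(a_i')&=s_i\mathbf b_0,\\
f_l'(t)&=\mathbf b_0,& f_l'(a_i)&=s_i\mathbf b_0,& f_l'(a_i')&=s_i\mathbf b_i .
\end{aligned}
$$
For both feature maps, $\Sigma_{l,0}=\mathbf b_0\otimes\mathbf b_0$ and $\Sigma_{l,i}=(\mathbf b_0\otimes\mathbf b_0+\mathbf b_i\otimes\mathbf b_i)/\kappa_{l,i}$. So both satisfy the coverage inequalities.

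Define multilinear forms by
$$
T(\mathbf b_{u_1},\dots,\mathbf b_{u_k})=\phi(u^{\mathrm L}),\qquad T'(\mathbf b_{u_1},\dots,\mathbf b_{u_k})=\phi(u^{\mathrm R}),
$$
with value $0$ if $\kappa_u=\infty$. Let $h,h'$ be the resulting functions. At the target point, $h-h'=1$. On a source with $\kappa_e=\infty$, both vanish.

On any other source $e$, the atoms of $\mu_e$ correspond to the splittings $(u,v)$ of $e$: use unprimed points on $\operatorname{supp}u$ and primed points on $\operatorname{supp}v$. Such an atom has mass $2^{-|e|}$, and there
$$
h-h'=\sqrt{2^{|e|}/\kappa_e}\,\big(\phi(u^{\mathrm L})-\phi(v^{\mathrm R})\big).
$$
Thus $\|h-h'\|_P^2$ equals the energy $1/R$.

Finally, divide all features by $\sqrt2$ and both forms by a common large constant. This makes $h,h'$ covered models and multiplies both by the same positive number. Hence $\Lambda\ge R$, and identification fails when $R=\infty$. ∎

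### A.3 Proof of Theorem 3.5

The source graph is the subnetwork formed by the splittings $((i,0),(0,j))$. It has one edge per source. Applying (1.1) on this subnetwork to the potential $\Phi$ of §A.2 gives $\Lambda\le R_2$.

For the converse, take an energy-minimizing potential with values in $[0,1]$. Write $\phi_i$ for its values on rows and $\psi_j$ for its values on columns, normalized by $\phi_0=0$ and $\psi_0=1$. Let the groups be distinct point masses, and for $s\ge0$ use the scalar features
$$
f_1(i)=\kappa_{1,i}^{-1/2}e^{s\phi_i},\qquad f_2(j)=\kappa_{2,j}^{-1/2}e^{-s\psi_j}.
$$
Coverage holds because $\phi_i\ge\phi_0$ and $\psi_j\le\psi_0$. Let $h^s=f_1f_2$. Then
$$
\|h^s-h^0\|_{\mu_{\mathbf 0}}^2=(1-e^{-s})^2,\qquad\|h^s-h^0\|_P^2=\sum_{(i,j)\in\mathcal E}\frac{p_{ij}}{\kappa_{(i,j)}}\big(e^{s(\phi_i-\psi_j)}-1\big)^2 .
$$
As $s\downarrow0$, these are $s^2+o(s^2)$ and $s^2/R_2+o(s^2)$. A common rescaling puts the features in the unit ball, so $\Lambda\ge R_2$. ∎

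### A.4 Proof of Theorem 3.7

Vertices of the splitting network have polynomial-size descriptions, and adjacency can be checked in polynomial time. By Theorem 3.4 and Savitch's theorem, the problem is in PSPACE.

For hardness we use the following PSPACE-complete problem (Wrochna, 2018). We are given an alphabet $\Gamma$, reversible rules that replace two adjacent letters by two letters, and words $x,y\in\Gamma^L$. We must decide whether $x$ can be rewritten to $y$, written $x\sim y$. We may assume that $|\Gamma|,L\ge2$ and that there is at least one rule.

Let $\Omega=[L]\times\Gamma$, and encode a word $w$ by $\langle w\rangle=\{(j,w_j):j\in[L]\}$. Introduce a *key* for each rule at each position. The two *sides* of this key are the two-element subsets of $\Omega$ that the rule exchanges there. Add a final key with sides $\langle y\rangle$ and $\Omega$. Let $\mathcal K$ be the set of keys.

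We use the description in Example 3.3, with factor set $\mathcal K\cup\Omega$ and all coverage constants equal to one. The source sets are
$$
S_0=\mathcal K\cup\langle x\rangle,\qquad\text{and}\qquad\{c\}\cup\alpha\quad\text{for each key }c\text{ and each side }\alpha\text{ of }c .
$$
Call the latter *key sets*.

Suppose $x\sim y$. Add $S_0$. Perform each rewriting step by removing one set of its key and adding the other. Then do the same with the final key. This reaches $\mathcal K\cup\Omega$ on the right.

Now suppose $x\not\sim y$. Consider four kinds of vertices:

1. right vertices $\mathcal K\cup\langle w\rangle$ with $w\sim x$;
2. left vertices obtained from kind 1 by removing a key set;
3. the left vertices $\varnothing$ and $\Omega\setminus\langle w\rangle$ with $w\sim y$;
4. right vertices obtained from kind 3 by adding a key set.

We check that this collection is closed under moves.

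- From kind 1, removing a key set gives kind 2. Removing $S_0$ requires $w=x$ and gives $\varnothing$.
- A vertex of kind 2 lacks exactly one key. It is not the final key, since $w\ne y$. Only a set of that key can be added, and this restores or rewrites $w$.
- From kind 3, adding a key set gives kind 4. Adding $S_0$ to $\varnothing$ gives kind 1. Adding it to $\Omega\setminus\langle w\rangle$ would require $w=x$, which is excluded.
- A vertex of kind 4 has exactly one key, so only a set of that key can be removed. For a rule key, this undoes the addition or rewrites $w$ in $\Omega\setminus\langle w\rangle$. For the final key, it undoes the addition or exchanges $\varnothing$ with $\Omega\setminus\langle y\rangle$.

The collection contains the left terminal $\varnothing$ but not the right terminal $\mathcal K\cup\Omega$. So the terminals are connected exactly when $x\sim y$. ∎

## B Proofs for General Designs

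### B.1 Two Standard Lemmas

**Lemma B.1.** Let $\xi$ be a random vector in the unit ball of a Hilbert space. Let $\Sigma=\mathbb E\,\xi\otimes\xi$, and let $\widehat\Sigma$ be its empirical version from $m$ independent draws. If $m\eta\ge9$, then with probability at least $1-16m\,e^{-m\eta/10}$,
$$
\tfrac12(\Sigma+\eta I)\preceq\widehat\Sigma+\eta I\preceq\tfrac32(\Sigma+\eta I).
$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $Y$ be a sum of independent centered symmetric matrices of norm at most $b$. Suppose $\mathbb EY^2\preceq V$, and put $v=\|V\|$. The theorem states that for $t\ge\sqrt v+b/3$,
$$
\mathbb P\big(\lambda_{\max}(Y)\ge t\big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
$$
In finite dimension, take $Y=\pm(\Sigma+\eta I)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\eta I)^{-1/2}$. We may take $b=1/(m\eta)$, and $\mathbb EY^2\preceq b\,\Sigma(\Sigma+\eta I)^{-1}$. Obtain $V$ by raising the top eigenvalue of this bound to $b$. Then $v=b$ and $\operatorname{tr}V/v\le1+1/\eta\le2m$. Setting $t=1/2$ proves the claim.

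In infinite dimension, apply this to the first $j$ coordinates. The resulting events decrease in $j$, and their intersection is the stated event. ∎

**Lemma B.2.** Consider $n$ samples with covariate distribution $Q$ and $\pm1$ labels. Let $h,h'$ be regression functions bounded by $1/2$, with $\|h-h'\|_Q^2\le1/(3n)$. For any statistic $\widehat\theta$ and real numbers $\theta,\theta'$,
$$
\mathbb E_h(\widehat\theta-\theta)^2+\mathbb E_{h'}(\widehat\theta-\theta')^2\ge(\theta-\theta')^2/4 .
$$

*Proof.* Given the covariate, the Kullback–Leibler divergence between the labels is at most their chi-squared divergence, which is $(h-h')^2/(1-h'^2)$. The total divergence is therefore at most $4/9$. By Pinsker's inequality, the two sample laws share mass at least $1/2$. Integrate $(\widehat\theta-\theta)^2+(\widehat\theta-\theta')^2\ge(\theta-\theta')^2/2$ against their minimum. ∎

### B.2 Proof of Theorem 5.1

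Apply Lemma B.1 to every model in $\mathcal M$ and every group. By the choice of $\eta$, all the conclusions hold on an event $\mathcal G$ of probability at least $1-1/m$.

On $\mathcal G$, every covered model in $\mathcal M$ is kept, because
$$
\widehat\Sigma_{l,0}\preceq\tfrac32(\Sigma_{l,0}+\eta I)\preceq\tfrac32\kappa_{l,i}(\Sigma_{l,i}+\eta I)\preceq3\kappa_{l,i}(\widehat\Sigma_{l,i}+\eta I).
$$
Every kept model satisfies
$$
\Sigma_{l,0}\preceq2(\widehat\Sigma_{l,0}+\eta I)\preceq8\kappa_{l,i}(\widehat\Sigma_{l,i}+\eta I)\preceq12\kappa_{l,i}(\Sigma_{l,i}+\eta I).
$$
So $\widehat h$ and $h^\star$ are both $\eta$-covered with the constants $12\kappa_{l,i}$ for $i\ne0$. This change of constants multiplies $R$ by at most $12^k$. By (3.1), on $\mathcal G$,
$$
\|\widehat h-h^\star\|_{\mu_{\mathbf 0}}^2\le2\cdot24^kR\,\big(\|\widehat h-h^\star\|_P^2+k^2\eta\big).
$$

It remains to bound the training error. Let $\ell_h=(Z-h(X))^2-(Z-h^\star(X))^2$, with empirical mean $\widehat{\mathbb E}\ell_h$. Then $\mathbb E\ell_h=\|h-h^\star\|_P^2$, $|\ell_h|\le4$ and $\mathbb E\ell_h^2\le16\,\mathbb E\ell_h$. Put
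$$
\Xi=\max_{h\in\mathcal M}\big(|\widehat{\mathbb E}\ell_h-\mathbb E\ell_h|-\tfrac12\mathbb E\ell_h\big)_+ .
$$
Bernstein's inequality and a union bound give
$$
\mathbb P\Big(\Xi>C\,\frac{\log(2|\mathcal M|)+t}{n}\Big)\le e^{-t},\qquad t\ge0.\tag{B.1}
$$
Hence $\mathbb E\,\Xi\le C\log(2|\mathcal M|)/n$. On $\mathcal G$, comparing $\widehat h$ with the best covered model in $\mathcal M$ gives $\|\widehat h-h^\star\|_P^2\le3\varepsilon_{\mathcal M}+4\Xi$.

The complement of $\mathcal G$ contributes at most $4/m$ to the expected risk. The conductances $p_e/\kappa_e$ of all edges sum to at most $2^k$, so $R\ge2^{-k}$ and this term is absorbed. ∎

### B.3 Proof of Theorem 5.2

Take the normalized covered models $h,h'$ from §A.2. They differ by some $\Delta>0$ at the target point, and $\|h-h'\|_P^2=\Delta^2/R$.

Replace each $\mathcal X_l$ by $[d]\times\mathcal X_l$, and each $\mu_{l,i}$ by $\mathrm{Unif}[d]\otimes\mu_{l,i}$. Set $s^2=d^kR/(3n\Delta^2)$, so that $s\le1/2$ for large $n$. For $\omega\in\{0,1\}^d$, define
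$$
h^\omega\big((j_1,x_1),\dots,(j_k,x_k)\big)=
\begin{cases}
s\,h(x)&\text{if }j_1=\dots=j_k=j\text{ and }\omega_j=0,\\
s\,h'(x)&\text{if }j_1=\dots=j_k=j\text{ and }\omega_j=1,\\
0&\text{otherwise.}
\end{cases}
$$
Represent $h^\omega$ by placing the features of copy $j$ in the $j$-th summand of an orthogonal direct sum. The covariances are block diagonal, so coverage is preserved. The multilinear form has norm at most one, because $\sum_j\prod_l\|\xi_{l,j}\|\le\prod_l\|\xi_l\|$ for $k\ge2$.

Flipping $\omega_j$ changes $h^\omega$ by $s^2d^{-k}\Delta^2/R=1/(3n)$ in squared training norm. It changes the value at the $j$-th diagonal target atom, which has mass $d^{-k}$, by $s\Delta$. Apply Lemma B.2 to the estimate at this atom, average over $\omega$, and sum over $j$. The average target risk is at least
$$
d\cdot d^{-k}\,\frac{s^2\Delta^2}{8}=\frac{Rd}{24\,n}.\qquad\text{∎}
$$

### B.4 Proof of Theorem 5.3

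Let $A_{l,i}$ be the bridges of $h^\star$, with $A_{l,0}=I$. On the source graph, assign the potential $A_{1,i}\Psi_i$ to row $i$ and $B_jh^\star_{(0,j)}$ to column $j$, omitting isolated vertices. The difference between the terminals is $\Psi_0-h^\star_{\mathbf 0}$.

Since $h^\star_{(0,j)}=A_{1,i}h^\star_{(i,j)}$, the difference across the edge $(i,j)$ is $A_{1,i}(\Psi_i-B_jh^\star_{(i,j)})$. Its norm is at most
$$
\sqrt{\kappa_{1,i}\kappa_{2,j}}\,\Big(\kappa_{2,j}^{-1/2}\,\|\Psi_i-B_jg_{(i,j)}\|+\|g-h^\star\|_{\mu_{(i,j)}}\Big).
$$
The first claim follows from (1.1) and Minkowski's inequality. For the second, take $B_j=A_{2,j}$ and $\Psi_i=h^\star_{(i,0)}$. Then $\Psi_i-B_jg_{(i,j)}=B_j(h^\star-g)_{(i,j)}$, so $\mathcal L\le\|g-h^\star\|_P^2$. ∎

## C Proofs for the Anchor-Only Setting

### C.1 Proof of Theorem 5.4

In this proof $\lesssim$ hides constants that depend on $\kappa$ and $K$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Let $\eta=20\log(8m)/m$. By Lemma B.1, with probability at least $1-1/m$,
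$$
\Sigma_{l,0}\preceq2\kappa(\widehat\Sigma_{l,1}+\eta I),\qquad l=1,2 .
$$
The complementary event contributes at most $4/m$ to the risk.

Replace the two anchor distributions by their empirical versions. Let $H_{ij}$ and $G_{ij}$ be the integral operators of $h^\star$ and $g$ on the resulting cells. Then $G_{11}=G$, and the unclipped estimate on the target has operator $G_{01}G_\lambda^+G_{10}$. Put
$$
\zeta=\eta+\sum_{(i,j)\ne(0,0)}\|G_{ij}-H_{ij}\|_2^2 .
$$
Each of the three summands is an average of variables in $[0,4]$ with mean at most $K\varepsilon$. In each average, at most a fraction $2/m$ of the pairs are dependent, so the variance is at most $8K\varepsilon/m$. Hence $\mathbb E\zeta\lesssim\bar\varepsilon$ and $\mathbb E\zeta^2\lesssim\bar\varepsilon^2$.

On the event above, Lemma 3.1 gives operators $A_1,A_2$ of norm at most $\sqrt{2\kappa}$ such that, for $i,j\in\{0,1\}$,
$$
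\|H_{0j}-A_1H_{1j}\|_2^2\le2\kappa\eta,\qquad\|H_{i0}-H_{i1}A_2^*\|_2^2\le2\kappa\eta .
$$
By the triangle inequality, we can therefore write
$$
G_{01}=A_1G+D_1,\qquad G_{10}=GA_2^*+D_2,\qquad H_{00}=A_1GA_2^*+D_0,
$$
with $\|D_j\|_2^2\lesssim\zeta$ for $j=0,1,2$. Expanding the product gives
$$
G_{01}G_\lambda^+G_{10}-H_{00}=A_1(G_\lambda-G)A_2^*+D_1G_\lambda^+GA_2^*+A_1GG_\lambda^+D_2+D_1G_\lambda^+D_2-D_0 .
$$
The operators $G_\lambda^+G$ and $GG_\lambda^+$ are orthogonal projections, and $\|G_\lambda^+\|\le1/\lambda$. Clipping cannot increase the error, so
$$
\|\widehat h-h^\star\|_{\mu_{\mathbf 0}}^2\lesssim\|G-G_\lambda\|_2^2+\zeta+\zeta^2/\lambda^2 .
$$

Let $H^{(r)}$ be the rank-$r$ truncation of the kernel $h^\star_{(1,1)}$, evaluated at the sampled points and divided by $m$. It has rank at most $r$, and $\mathbb E\|H_{11}-H^{(r)}\|_2^2=\sum_{i>r}\sigma_i^2$. By the Eckart–Young theorem,
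$$
\|G-G_\lambda\|_2^2\le r\lambda^2+\|G-H^{(r)}\|_2^2\le r\lambda^2+2\zeta+2\|H_{11}-H^{(r)}\|_2^2 .
$$
Take expectations and substitute $\lambda^2=\bar\varepsilon/\sqrt r$. ∎

### C.2 Proof of Theorem 5.5

Put $q=\sqrt r$, $\sigma=(nq)^{-1/2}$ and $\beta=rq\sigma$. The condition on $n$ gives $\beta\le1/2$.

**The models.** Both factors take values in the disjoint union of anchor points $[r]$, candidate points $[r]\times[q]$, and a point $o$. With orthonormal vectors $\mathbf b_1,\dots,\mathbf b_r$, define
$$
f(j)=\sqrt{r\sigma}\,\mathbf b_j,\qquad f(j,s)=\sqrt\beta\,\mathbf b_j,\qquad f(o)=0 .
$$
Let $h^0(x,y)=\langle f(x),f(y)\rangle$. For $j\in[r]$, obtain $h^j$ by setting $f$ to zero on $\{j\}\times[q]$ in both factors. All these models are bounded by $1/2$.

Both anchor distributions equal the uniform distribution $\nu$ on $[r]$. In every model the anchor covariance is $\sigma I$, and all $r$ anchor singular values equal $\sigma$.

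**The training distribution.** Let $\bar\nu$ put mass $1/2$ on $o$ and mass $1/(2rq)$ on each candidate. Set
$$
Q=\tfrac13(\nu\otimes\nu+\bar\nu\otimes\nu+\nu\otimes\bar\nu).
$$
On the support of $Q$, the models $h^j$ and $h^0$ differ only at the pairs $((j,s),j)$ and their transposes. Hence
$$
\|h^j-h^0\|_Q^2=\frac23\cdot q\cdot\frac1{2rq}\cdot\frac1r\cdot\beta r\sigma=\frac{q\sigma^2}3=\frac1{3n}.
$$

**The targets.** For a set $U$ of candidates, let $\nu_U$ put mass $1/(rq)$ on each point of $U$ and its remaining mass on $o$. Then $\nu_U\le2\bar\nu$, so the domination in Assumption 4.1 holds with $K=6$. We use two families of $r$ instances each.

1. For $s,t\in[q]$, the truth is $h^0$ and the target groups are $\nu_{[r]\times\{s\}}$ and $\nu_{[r]\times\{t\}}$. Both target covariances equal $\sigma I$.
2. For $j\in[r]$, the truth is $h^j$ and both target groups are $\nu_{\{j\}\times[q]}$. Both target covariances are zero.

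Every instance is covered with $\kappa=1$. The law of the data depends on the truth and not on the target groups.

**The bound.** Let $\widehat\theta_{jst}=\widehat h((j,s),(j,t))$. The correct value at this pair is $\beta$ under $h^0$ and $0$ under $h^j$. The pair has target mass $(rq)^{-2}$ in instance $(s,t)$ of the first family and in instance $j$ of the second. By Lemma B.2, the expected risks of the $2r$ instances sum to at least
$$
\frac1{(rq)^2}\sum_{j,s,t}\Big(\mathbb E_{h^0}(\widehat\theta_{jst}-\beta)^2+\mathbb E_{h^j}\widehat\theta_{jst}^{\,2}\Big)\ge\frac{rq^2\beta^2}{4(rq)^2}=\frac{rq}{4n}.
$$
One instance therefore has expected risk at least $q/(8n)=\sqrt r/(8n)$. ∎
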